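# Limits of tuning the group SCAD in high dimensional regression with Gaussian design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic worst-case model error of the group SCAD for independent Gaussian predictors. There are $p$ groups of size $d=O(L)$, at most $q$ of them relevant, with $L=\log(p/q)\to\infty$ and $qL=o(n)$. If $qL^2=o(n)$, no choice of the two tuning parameters improves on the usual one, at any local minimizer with at most $n$ nonzero groups. For normal errors and $d\asymp L$, the minimax error is then missed by an explicit factor that can be as large as 2. This range is sharp: if $qL^2/n\to\infty$, a suitably under-penalized global minimizer attains the exact minimax constant.

**Keywords:** Group selection; Group SCAD; High dimension; Lower bound; Model error

## 1. Introduction

Penalized least squares is a standard tool for sparse regression. The LASSO (Tibshirani, 1996) shrinks large coefficients, and the SCAD (Fan and Li, 2001) and the MCP (Zhang, 2010) were designed to remove this bias. For predictors that come in groups, the corresponding methods are the group LASSO (Yuan and Lin, 2006), the group SCAD (Wang et al., 2007) and the group MCP (Huang et al., 2012).

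Guo et al. (2015) proved that the oracle estimator is asymptotically a local minimizer of the group SCAD criterion when the number of groups grows polynomially. They assumed bounded group sizes and a lower bound on the signal. They also fixed the concavity parameter at $a=3$, reporting from simulations that the model error hardly depends on it. This leaves open how large the model error is without those two assumptions, and how far it can be reduced by choosing $a$ and the penalty level $\lambda$.

The question concerns constants, since the optimal order $q(d+L)/n$ is known (Lounici et al., 2011). For single variables and Gaussian designs, the exact minimax constant was obtained by Su and Candès (2016) and Guo et al. (2024). Brzyski et al. (2019) treated the estimation of group norms for orthogonal designs and small groups. In the sequence model, Cai (2002) studied thresholds for blocks of logarithmic size, and Donoho et al. (2013) compared block soft thresholding with James–Stein shrinkage for very large blocks. To our knowledge, neither the minimax constant for regression with $d\asymp L$ nor a sharp lower bound over all tunings of the group SCAD is available.

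In this paper, we obtain both for independent Gaussian predictors, with $d=O(L)$, $L\to\infty$ and $qL=o(n)$. The group size enters through a number $\nu\in[0,1)$, which is zero for bounded groups. In suitable units, the results are as follows.

- For normal errors, the minimax model error is $\max(\nu,1-\nu)$.
- At the usual penalty level, the global group SCAD has worst-case error 1 if $a\nu\le4$, and a larger one otherwise. If $qL^2=o(n)$, no tuning brings the worst-case error below 1 at a stationary point with at most $n$ nonzero groups, even if the tuning uses the true coefficients.
- If $qL^2/n\to\infty$, multiplying the penalty level by about $2/a$ gives the global minimizer worst-case error $\max\{\nu,\,1-\nu(a-2)/(a+2)\}$. This tends to the minimax value as $a\to\infty$.

The last result rests on two known effects. Selected noise variables raise the effective threshold (Bayati and Montanari, 2012), and fitting noise by many small coefficients costs a model error of order only $1/\log(p/n)$ (Wang et al., 2022). We show that together they change the shape of the SCAD thresholding rule, and we locate the sparsity at which this begins to help.

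## 2. The group SCAD and its worst-case model error

We first describe the model and compute the error of a family of concave penalties. We then give the minimax benchmark, the lower bound for the group SCAD, and the construction showing that its range is sharp.

### 2.1. Model and conditions

Consider
$$Y=\sum_{j=1}^pX_j\beta_j^*+\epsilon,$$
where each $X_j$ is $n\times d$ and $\beta^*$ lies in the set $\Theta$ of vectors with at most $q$ nonzero groups. The group SCAD criterion is
$$Q(\beta)=\frac1{2n}\|Y-X\beta\|^2+\sum_{j=1}^pp_\lambda(\|\beta_j\|),\qquad p_\lambda'(z)=\min\Big\{\lambda,\frac{(a\lambda-z)_+}{a-1}\Big\},$$
with $p_\lambda(0)=0$, $\lambda>0$ and $a>2$. Here $\|\cdot\|$ is the Euclidean or operator norm, and we write $\|\beta\|_1=\sum_j\|\beta_j\|$.

A point $\beta$ is *stationary* if $X_j^{\mathrm T}(Y-X\beta)/n$ equals $p_\lambda'(\|\beta_j\|)\beta_j/\|\beta_j\|$ when $\beta_j\ne0$ and has norm at most $\lambda$ when $\beta_j=0$. Every local minimizer is stationary.

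A global minimizer exists. Indeed, after fixing which groups pay the maximal penalty and fitting them by least squares, the other groups range over a compact set. Moreover, a global minimizer with the fewest nonzero groups has at most $n$ of them. Otherwise there is a nontrivial relation $\sum_jc_jX_j\beta_j=0$ among its nonzero groups. Along the path $(1+xc_j)\beta_j$, the loss is constant and the penalty is concave with a minimum at $x=0$. The penalty is therefore constant until a group vanishes.

All of $p,q,d$ may depend on $n$. We assume the following conditions throughout.

(B1) The entries of $X$ are independent $N(0,1)$ variables.

(B2) The errors are independent of $X$ and i.i.d. from a fixed law with mean zero, variance $\sigma^2>0$ and finite fourth moment.

(B3) $q\ge1$, $L=\log(p/q)\to\infty$ and $qL/n\to0$.

(B4) $d/L$ converges to a finite limit, possibly zero.

Condition (B1) is more special than the fixed design of Guo et al. (2015), and it makes the model error equal to $\|\hat\beta-\beta^*\|^2$. Condition (B4) allows unbounded groups. No minimum signal strength is required.

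Define $\tau>\sqrt d$ by
$$\tau^2-d-d\log(\tau^2/d)=2L.$$
The function $x\mapsto2x/(1-x+x\log x)$ maps $[0,1)$ increasingly onto $[0,\infty)$ and takes $d/\tau^2$ to $d/L$. Hence
$$d/\tau^2\to\nu\in[0,1),\qquad \tau^2\asymp L.$$
The normalized model error is
$$\mathcal E(\hat\beta)=\frac{n\|\hat\beta-\beta^*\|^2}{\sigma^2q\tau^2}.$$
An estimator has *worst-case constant* $R$ if, for every $\delta>0$,
$$\sup_{\beta^*\in\Theta}\Pr(\mathcal E>R+\delta)\to0,\qquad \sup_{\beta^*\in\Theta}\Pr(\mathcal E>R-\delta)\to1.$$

In the lemmas and proofs we take $\sigma=1$ and write
$$\theta=\sqrt n\beta^*,\qquad e=\sqrt n(\beta-\beta^*),\qquad t=\sqrt n\lambda,\qquad s^2=q\tau^2.$$
Then $\mathcal E=\|e\|^2/s^2$, $s\to\infty$, $s^2=o(n)$, and
$$nQ=\tfrac12\|\epsilon-Xe/\sqrt n\|^2+\sum_jp_t(\|\theta_j+e_j\|).$$
Let $S$ be a set of $q$ groups containing the support of $\theta$, and let $N$ be its complement. The vector $Z=X^{\mathrm T}\epsilon/\|\epsilon\|$ is standard normal given $\epsilon\neq0$. By (B2) and $qd=o(n)$,
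$$\|\epsilon\|=\sqrt n+O_P(1),\qquad \|X_S^{\mathrm T}X_S/n-I\|=o_P(1).\tag{1}$$

### 2.2. The error of concave group penalties

Let $\pi(x)=\Pr(\chi^2_d>x^2)$, and define $T_M$ by $p\,\pi(T_M)=M$. For a vector $y$ indexed by the groups in $N$, put
$$\Delta_T(y)=\Big\{\sum_{j\in N}(\|y_j\|-T)_+^2\Big\}^{1/2}=\max_{\|f\|\le1}\{\langle y,f\rangle-T\|f\|_1\}.$$
In particular, for every $f$,
$$|\langle y,f\rangle|\le T\|f\|_1+\Delta_T(y)\|f\|.\tag{2}$$

**Lemma 1.** *We have $p\,\pi(\tau)\le q$. If $M\ge q$ and $\log(M/q)=o(L)$, then $T_M/\tau\to1$. If $T/\tau\to1$ and $h$ is standard normal, then $E\Delta_T(h_N)^2=O(p\,\pi(T)/\tau^2)$.*

**Proof.** Let $I(x)=\{x^2-d-d\log(x^2/d)\}/2$. Chernoff's bound gives $\pi(\tau)\le e^{-I(\tau)}=q/p$.

Since $\nu<1$, there is $c>0$ such that $I'(x)=x-d/x\ge c\tau$ for $x\ge(1-\delta)\tau$, when $\delta>0$ is small. By Stirling's formula, the log density of $\chi_d$ is $-I(x)+O(\log\tau)$ for $x\asymp\tau$. Integration over $[(1-\delta)\tau,(1-\delta/2)\tau]$ gives $p\,\pi((1-\delta)\tau)\ge q\exp(c\delta\tau^2/3)$ for large $n$. Thus $(1-\delta)\tau\le T_M\le\tau$ eventually.

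On $[T,\infty)$ the log density has derivative at most $-c\tau$. Hence $\pi(T+x)\le\pi(T)e^{-c\tau x}$, and integration gives the last assertion. □

Fix $\gamma\ge2$ and $0\le\alpha<\gamma-1$. Define $\varphi(0)=0$ and
$$\varphi'(z)=\min\Big\{1,\frac{(\gamma-z)_+}{\gamma-\alpha}\Big\},\qquad \psi(r)=\min\Big\{r,1,\frac{(\gamma-r)_+}{\gamma-\alpha-1}\Big\}.$$
Because $\gamma-\alpha>1$, the function $x\mapsto\frac12\|x-y\|^2+\varphi(\|x\|)$ is strongly convex. Its minimizer is $(1-\psi(r)/r)y$, where $r=\|y\|$. Put
$$\ell(r)=\nu+\psi(r)^2-2\nu\psi(r)/r.$$

With $B_0=\alpha+\gamma\ge2$, we have
$$\varphi(z)\ge z-z^2/(2B_0).\tag{3}$$
This is clear for $z\le\alpha$. For $\alpha<z\le\gamma$,
$$z-\varphi(z)=\frac{(z-\alpha)^2}{2(\gamma-\alpha)}\le\frac{z^2(\gamma-\alpha)}{2\gamma^2}\le\frac{z^2}{2B_0}.$$
For $z>\gamma$ we have $\varphi(z)=B_0/2$, which is the maximum of the right side of (3).

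We use the comparison theorem of Gordon (1985) in the form given by Thrampoulidis et al. (2015). Let the matrix $H$ and the vectors $g,h$ have independent standard normal entries. For compact sets $U,V$, continuous $\Psi$ and real $c$,
$$\Pr\Big(\min_{x\in U}\max_{w\in V}\{w^{\mathrm T}Hx+\Psi(x,w)\}<c\Big)\le2\Pr\Big(\min_{x\in U}\max_{w\in V}\{\|x\|g^{\mathrm T}w+\|w\|h^{\mathrm T}x+\Psi(x,w)\}\le c\Big).\tag{4}$$
This inequality requires no convexity.

**Lemma 2.** *Fix $\rho\in(0,1]$. If $\rho=1$, let $T=\tau$. If $\rho<1$, assume $qL^2/n\to\infty$ and let $T=T_{2n}$. Then any global minimizer of*
$$F(e)=\tfrac12\|\epsilon-Xe/\sqrt n\|^2+\rho T^2\sum_j\varphi(\|\theta_j+e_j\|/T)$$
*has worst-case constant $\max_{r>0}\ell(r)$.*

**Proof.** Take any sequence $\beta^*\in\Theta$. We bound $F$ from above and below to precision $o(s^2)$. In both cases Lemma 1 gives
$$T/\tau\to1,\qquad \Delta_T(h_N)=o_P(s).\tag{5}$$
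For $\rho<1$, this uses $n/q=o(L^2)$, that is, $n/\tau^2=o(s^2)$.

*Step 1: a problem in the plane.* For $j\in S$, write $\theta_j=\|\theta_j\|u_j$ with $\|u_j\|=1$, and let $e_j^\perp$ be the part of $e_j$ orthogonal to $u_j$. Define
$$x_j=(\langle\theta_j+e_j,u_j\rangle,\|e_j^\perp\|),\qquad y_j=(\|\theta_j\|,\sqrt{d-1}),\qquad D(e)=\sqrt{d-1}\sum_{j\in S}\|e_j^\perp\|,$$
and
$$J(e)=\tfrac12\|e_S\|^2-D(e)+T^2\sum_{j\in S}\varphi(\|\theta_j+e_j\|/T).$$
Then
$$J(e)=\sum_{j\in S}\Big\{\tfrac12\|x_j-y_j\|^2+T^2\varphi(\|x_j\|/T)\Big\}-\frac{q(d-1)}2.$$
Its minimum $J^*=O(s^2)$ is attained at $x_j^*=(1-\psi(r_j)/r_j)y_j$, where $r_j=\|y_j\|/T$ and $x_j^*=0$ if $y_j=0$. Strong convexity gives a constant $c_0>0$ with
$$J(e)\ge J^*+c_0\sum_{j\in S}\|x_j-x_j^*\|^2.\tag{6}$$

*Step 2: an upper bound.* With $F_0=\rho\sqrt n\|\epsilon\|-\rho^2n/2$, we show that
$$\min F\le F_0+\rho J^*+o_P(s^2).\tag{7}$$
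Choose $\tilde e_S$ with planar coordinates $x_j^*$ and with $\tilde e_j^\perp$ pointing along $Z_j^\perp$. Then $\|\tilde e_S\|=O(s)$. The variables $\langle Z_j,u_j\rangle$ and $\|Z_j^\perp\|-\sqrt{d-1}$ have bounded second moments, so $\langle Z_S,\tilde e_S\rangle=D(\tilde e)+o_P(s^2)$. By (1), the residual $\tilde\epsilon=\epsilon-X_S\tilde e_S/\sqrt n$ satisfies
$$\|\tilde\epsilon\|^2=\|\epsilon\|^2-2D(\tilde e)+\|\tilde e_S\|^2+o_P(s^2).\tag{8}$$
If $\rho=1$, take $\tilde e_N=0$. Then (7) follows, because $\|\epsilon\|^2/2=F_0+O_P(1)$.

If $\rho<1$, we fit part of $\tilde\epsilon$ with irrelevant groups. Since $\tilde\epsilon$ is independent of $X_N$, the vector $Z'=X_N^{\mathrm T}\tilde\epsilon/\|\tilde\epsilon\|$ is standard normal. With probability tending to one, at least $n$ of its groups have norm above $T$. Let $f_j=Z'_j/\|Z'_j\|$ on the first $n$ of them and $f_j=0$ elsewhere. Set $\tilde e_N=bf$, where $b>0$ solves
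$$b\langle Z',f\rangle=\sqrt n(\|\tilde\epsilon\|-\rho\sqrt n).$$
Since $\langle Z',f\rangle\ge nT$, we have $\|\tilde e_N\|^2=nb^2=O_P(n/\tau^2)=o_P(s^2)$.

The new residual has component $\rho\sqrt n$ along $\tilde\epsilon$. Given $(\tilde\epsilon,Z')$, its orthogonal part has squared norm distributed as $\|\tilde e_N\|^2\chi_{n-1}^2/n$. The penalty on $N$ is at most $\rho Tbn\le\rho\sqrt n(\|\tilde\epsilon\|-\rho\sqrt n)$. The loss and this penalty therefore total at most
$$\rho\sqrt n\|\tilde\epsilon\|-\rho^2n/2+o_P(s^2).$$
By (1) and (8), $\sqrt n(\|\tilde\epsilon\|-\|\epsilon\|)=\frac12\|\tilde e_S\|^2-D(\tilde e)+o_P(s^2)$. Adding the penalty on $S$ proves (7).

*Step 3: a uniform lower bound.* For a sequence $\delta_n\to0$, put
$$A(e)=\{\|\epsilon\|^2+(1-\delta_n)\|e\|^2-\delta_ns^2\}_+^{1/2},\qquad W(e)=D(e)+T\|e_N\|_1+\delta_ns\|e\|.$$
If $\delta_n\to0$ slowly enough, then with probability tending to one, for all $e$,
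$$\big\|\sqrt n\,\epsilon+\|e\|g\big\|\ge\sqrt nA(e),\qquad |\langle h,e\rangle|\le W(e).$$
The first inequality follows from $\|g\|^2/n\to1$ in probability and $\langle\epsilon,g\rangle/\sqrt n=O_P(1)$. The second follows from (2), (5) and the second moment bounds in Step 2.

Apply (4) conditionally on $\epsilon$, with $H=-X$, $V$ the unit sphere, $U$ a ball, and $\Psi(e,w)=\sqrt n\langle w,\epsilon\rangle-\sqrt nA(e)+W(e)$. Let $c\uparrow0$ and let the radius of $U$ tend to infinity. With probability tending to one,
$$\sqrt n\,\|\epsilon-Xe/\sqrt n\|\ge\sqrt nA(e)-W(e)\quad\text{for all }e.$$

For $\kappa\in(0,1]$, we have $z^2/2\ge\kappa\rho\sqrt n\,z-\kappa^2\rho^2n/2$. By (3), we also have $\varphi(z)\ge\varphi(\kappa z)\ge\kappa z-\kappa^2z^2/(2B_0)$. Apply these to the loss and to the penalty on $N$. The terms in $\|e_N\|_1$ cancel, leaving
$$\frac{F(e)}\rho\ge\kappa\{\sqrt nA(e)-D(e)-\delta_ns\|e\|\}-\frac{\kappa^2\rho n}2-\frac{\kappa^2\|e_N\|^2}{2B_0}+T^2\sum_{j\in S}\varphi\Big(\frac{\|\theta_j+e_j\|}T\Big).\tag{9}$$

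*Step 4: localization.* Let $B=(1+\|e\|^2/n)^{1/2}$ and $\kappa=\min(1,B_0/B)$. Since $\kappa B\le B_0$ and $D(e)\le s\|e\|$, (9) gives, uniformly in $e$,
$$\frac{F(e)}{\rho n}-\Big(1-\frac\rho2\Big)\ge\kappa B-1+\frac{(1-\kappa^2)\rho}2-\frac{\kappa^2(B^2-1)}{2B_0}-o_P(1).$$
For $B\le B_0$, the main term on the right is $(B-1)\{1-(B+1)/(2B_0)\}\ge(B-1)/4$. For $B>B_0$, it is
$$\frac{B_0}2-1+\frac{(1-\kappa^2)\rho}2+\frac{\kappa^2}{2B_0}\ge\frac12\min(\rho,1/B_0).$$
At a global minimizer, the left side is at most $o_P(1)$ by (7). Hence $\|e\|=o_P(\sqrt n)$.

*Step 5: the error.* At a global minimizer we now have $\sqrt nA(e)=\sqrt n\|\epsilon\|+\|e\|^2/2+o_P(\|e\|^2+s^2)$. So (9) with $\kappa=1$ gives
$$F(e)\ge F_0+\rho J(e)+\frac\rho2(1-1/B_0)\|e_N\|^2-o_P(\|e\|^2+s^2).$$
Let $\Gamma=\sum_{j\in S}\|x_j-x_j^*\|^2+\|e_N\|^2$. Since $\|e\|^2=O(s^2+\Gamma)$, comparison with (6) and (7) yields $\Gamma=o_P(s^2)$.

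Finally, $\|e_j\|=\|x_j-(\|\theta_j\|,0)\|$, and direct calculation gives
$$\|x_j^*-(\|\theta_j\|,0)\|^2=(d-1)\{1-2\psi(r_j)/r_j\}+T^2\psi(r_j)^2.$$
Therefore $\mathcal E=q^{-1}\sum_{j\in S}\ell(r_j)+o_P(1)$, with $\ell(0)$ defined by continuity. The maximum of $\ell$ is attained at some $r\ge1$, and $\theta$ can be chosen so that every $r_j$ equals this value. □

**Lemma 3.** *(i) For $(\alpha,\gamma)=(1,a)$, write $R_a=\max\ell$. If $a\nu\le4$, then $R_a=1$. On the range $a\nu>4$, $R_a$ exceeds 1 and increases strictly to $1+\nu$ as $a\to\infty$.*

*(ii) For $\gamma=2$, we have $\max\ell=\max\{\nu,\,1+\nu-2\nu/(1+\alpha)\}$.*

**Proof.** The function $\ell$ is nondecreasing on $(0,1+\alpha]$ and equals $\nu$ on $[\gamma,\infty)$. In between, use the variable $b=\psi(r)\in[0,1]$, so that $r=\gamma-kb$ with $k=\gamma-\alpha-1$. Then $d\ell/db$ has the sign of $b(\gamma-kb)^2-\nu\gamma$, and $b(\gamma-kb)^2$ is log-concave. If $(1+\alpha)^2\ge\nu\gamma$, the derivative is thus nonnegative exactly on an interval ending at $b=1$. The maximum is then at an endpoint and equals $\max\{\nu,1+\nu-2\nu/(1+\alpha)\}$.

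This proves (i) for $a\nu\le4$. If $a\nu>4$, the derivative is negative at $b=1$, so $R_a>1$ and the maximum is attained at some $b\in(0,1)$. For each such $b$, $r=a(1-b)+2b$ increases strictly to infinity with $a$. The rest of (i) follows.

In the remaining case of (ii), $(1+\alpha)^2<2\nu$. Then $br=b(2-kb)\le1+\alpha<2\nu$, so $\ell\le\nu$ and the formula still holds. □

### 2.3. The minimax benchmark

The group MCP with concavity parameter 2 replaces $p_\lambda'(z)$ by $(\lambda-z/2)_+$.

**Theorem 1.** *Assume (B1)–(B4) and put $R^*=\max(\nu,1-\nu)$. Any global minimizer of this group MCP criterion with $\lambda=\sigma\tau/\sqrt n$ has worst-case constant $R^*$. If the errors are normal, then every estimator satisfies $\sup_{\beta^*\in\Theta}\Pr(\mathcal E>R^*-\delta)\to1$ for every $\delta>0$.*

**Proof.** The first assertion follows from Lemmas 2 and 3(ii) with $(\alpha,\gamma,\rho)=(0,2,1)$.

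For the lower bound $\nu$, we may assume $\nu>0$. Put the prior $N(0,nI)$ on $\theta_S$. By (1), the posterior is normal with covariance $I+o_P(1)$ in operator norm. Among balls of a given radius, a normal law gives the most mass to the one centered at its mean. As $qd\to\infty$, every estimator has $\|\hat\theta-\theta\|^2\ge(1-o_P(1))qd=(\nu-o_P(1))s^2$.

For the lower bound $1-\nu$, we use independent blocks, as in Su and Candès (2016). Fix $0<\mu<1-\nu$. Form $q$ blocks of $k=\lfloor p/q\rfloor$ groups, and activate one uniformly chosen group in each. Its coefficient is $N(0,(\mu/\nu)I_d)$ if $\nu>0$, and a fixed vector of squared norm $\mu\tau^2$ if $\nu=0$. In both cases its squared norm is $(\mu+o_P(1))\tau^2$.

Consider one block $\mathcal B$, with active group $j_*$. Condition on $X$ and on the other blocks, and subtract their contribution from $Y$. Let $\Lambda_j$ be the likelihood ratio, relative to $N(0,I_n)$, of the law under which group $j$ is active.

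If $\nu>0$, then $2\log\Lambda_{j_*}$ is distributed as $\sum_{i=1}^d\{\zeta_i\chi^2_{1,i}-\log(1+\zeta_i)\}$, where the $\zeta_i$ are the eigenvalues of $(\mu/\nu)X_{j_*}^{\mathrm T}X_{j_*}/n$. If $\nu=0$, it is normal with mean $(\mu+o_P(1))\tau^2$ and variance $O_P(\tau^2)$. Thus
$$2\log\Lambda_{j_*}=\{\mu-\nu\log(1+\mu/\nu)+o_P(1)\}\tau^2,$$
where the logarithmic term is zero for $\nu=0$. The leading term increases strictly in $\mu$ and is asymptotic to $2L$ at $\mu=1-\nu$. So for some $c>0$, $\Lambda_{j_*}\le e^{(1-c)L}$ with probability tending to one.

The list $\mathcal L=\{j\in\mathcal B:\|\hat\theta_j\|>\delta\|\hat\theta_{\mathcal B}\|\}$ has at most $\delta^{-2}$ members. A change of measure to $N(0,I_n)$ gives
$$\Pr(j_*\in\mathcal L)\le\Pr(\Lambda_{j_*}>e^{(1-c)L})+\delta^{-2}e^{(1-c)L}/k\to0.$$
If $j_*\notin\mathcal L$, then
$$\|\hat\theta_{\mathcal B}-\theta_{\mathcal B}\|^2\ge\|\hat\theta_{\mathcal B}\|^2-2\delta\|\hat\theta_{\mathcal B}\|\|\theta_{j_*}\|+\|\theta_{j_*}\|^2\ge(1-\delta^2)\|\theta_{j_*}\|^2.$$
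The probability bounds are the same for all blocks. By Markov's inequality only $o_P(q)$ blocks are exceptional, so $\mathcal E\ge(1-\delta^2)\mu-o_P(1)$ under the prior. Take $\delta$ small and $\mu$ close to $1-\nu$. □

### 2.4. A lower bound over all tuning parameters

**Theorem 2.** *Assume (B1)–(B4).*

*(i) For fixed $a>2$ and $\lambda=\sigma\tau/\sqrt n$, any global group SCAD minimizer has worst-case constant $R_a$.*

*(ii) Let $m\le n$ satisfy $mqL^2/n^2\to0$. For every $\delta>0$ there is a sequence $\beta^*\in\Theta$ for which the following holds with probability tending to one. Simultaneously for all $\lambda>0$ and $a>2$, every stationary point of $Q$ with at most $m$ nonzero groups has $\mathcal E\ge1-\delta$.*

*(iii) If $a$ is restricted to $[a_0,\infty)$ for a fixed $a_0>2$, then (ii) holds with $R_{a_0}-\delta$ in place of $1-\delta$.*

**Proof.** Part (i) is Lemma 2 with $(\alpha,\gamma,\rho)=(1,a,1)$.

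For (ii) and (iii), fix $r\ge1$, to be chosen later, and take $\|\theta_j\|^2=(r^2-\nu)\tau^2$ for all $j\in S$. Since $R_a<2$, it suffices to consider stationary points with $\|e\|\le2s$. We show that such a point forces $t\ge(1-o_P(1))\tau$, and that its relevant groups behave as in an orthogonal design. All stochastic orders below are uniform over these points and over $(\lambda,a)$.

Increasing $m$ if necessary, assume $m\ge n/\tau^2$. The hypothesis on $m$ is preserved because $s^2=o(n)$. Set
$$\omega=\min\Big\{L,\Big(\frac{n^2}{ms^2\tau^2}\Big)^{1/4}\Big\},\qquad M=\omega^2s^2\tau^2,\qquad T=T_M,\qquad \eta=\frac1\tau\sqrt{\frac n{m\omega}}.$$
Then $\omega\to\infty$, $\eta\le1$ for large $n$, and
$$s\tau\sqrt m\le n/\omega^2,\qquad s^2\le n/\omega^4,\qquad \|e_N\|_1\le2s\sqrt m.\tag{10}$$
By Lemma 1, $T/\tau\to1$ and $E\Delta_T(h_N)^2=O(\omega^2s^2)$.

*Step 1: stationarity.* Let $\bar X$ be obtained by projecting the columns of $X$ onto the orthogonal complement of $\epsilon$. Given $\epsilon$, it is independent of $Z$. Define
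$$v=\frac{X^{\mathrm T}(\epsilon-Xe/\sqrt n)}{\sqrt n}=\hat\rho Z-\frac{\bar X^{\mathrm T}\bar Xe}n,\qquad \hat\rho=\frac{\|\epsilon\|}{\sqrt n}-\frac{\langle Z,e\rangle}n.\tag{11}$$
By (2) and (10), $\langle Z,e\rangle=O_P(s\tau\sqrt m+\omega s^2)=o_P(n)$, so $\hat\rho=1+o_P(1)$. Put $t'=t/\hat\rho$ and $\xi=\tau(T-t')_+$.

Stationarity gives $\|v_j\|\le t$ for all $j$. Since $p_t'(z)\ge t-z$, it also gives $\langle v_N,e_N\rangle\ge t\|e_N\|_1-\|e_N\|^2$. Completing the square shows that $\langle\bar X_Ne_N,\bar Xe\rangle\ge-\|\bar X_Se_S\|^2/4$. Hence (1) and (11) yield
$$\langle Z_N,e_N\rangle\ge t'\|e_N\|_1-O_P(s^2).\tag{12}$$

*Step 2: correlation with other Gaussian vectors.* Suppose that a vector $G$ satisfies
$$\Delta_T\big((Z_N+\eta G)/\sqrt{1+\eta^2}\big)=O_P(\omega s).\tag{13}$$
By (2), $\langle Z_N+\eta G,e_N\rangle\le(1+\eta^2)T\|e_N\|_1+O_P(\omega s^2)$. Subtracting (12) gives
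$$\eta\langle G,e_N\rangle\le(\xi/\tau+\eta^2T)\|e_N\|_1+O_P(\omega s^2).$$
Divide by $\eta\sqrt n$ and use (10) and $m\le n$. We obtain
$$\langle G,e_N\rangle/\sqrt n\le O_P(s)\,(\omega^{1/2}\xi+\omega^{-1/2}).\tag{14}$$

*Step 3: the penalty level cannot be small.* We test (11) against the largest noise groups, in the spirit of the noise barrier of Bellec (2018). Let $M'=M(1+o_P(1))$ be the number of $j\in N$ with $\|Z_j\|>T$. Define a unit vector $f$ by $f_j=Z_j/(\sqrt{M'}\|Z_j\|)$ on these groups and $f_j=0$ elsewhere. Then
$$\langle\bar Xf,\bar Xe\rangle/n=\hat\rho\langle f,Z\rangle-\langle f,v\rangle\ge\hat\rho(T-t')\sqrt{M'}.\tag{15}$$

Given $(\epsilon,Z)$, the matrix $\bar X(I-ff^{\mathrm T})$ is independent of $\bar Xf$. After adding an independent normal component along $f$, we can therefore write
$$\bar X^{\mathrm T}\bar Xf/\|\bar Xf\|=\|\bar Xf\|f+(I-ff^{\mathrm T})h,$$
where $h$ is standard normal and independent of $Z$. The vector in (13) is then standard normal for $G=h_N$, so (14) applies.

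Also $\|\bar Xf\|=O_P(\sqrt n)$, $\|h_S\|=O_P(s)$ and $\langle h,f\rangle=O_P(1)$. So the left side of (15) is at most $O_P(s)(1+\omega^{1/2}\xi)$. If $\xi>0$, the right side is $(1+o_P(1))\omega s\xi$. It follows that
$$\xi=O_P(1/\omega),\qquad t\ge(1-o_P(1))\tau.\tag{16}$$

*Step 4: the irrelevant groups do not affect the relevant ones.* Let $\mathcal V$ be the span of $\epsilon$ and the columns of $X_S$. It has dimension at most $qd+1$ and is independent of $X_N$. For unit vectors $w\in\mathcal V$ and $\|f\|\le1$, compare the Gaussian processes
$$w^{\mathrm T}X_Nf-T\|f\|_1\qquad\text{and}\qquad \langle g,w\rangle+\langle h_N,f\rangle-T\|f\|_1,$$
where $g,h$ are new independent standard normal vectors. Their means agree. The increment variance of the second exceeds that of the first by $2(1-\langle w,w'\rangle)(1-\langle f,f'\rangle)\ge0$. By the Sudakov–Fernique inequality (Adler and Taylor, 2007), the second has the larger expected supremum. Thus
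$$E\sup_{w\in\mathcal V,\,\|w\|=1}\Delta_T(X_N^{\mathrm T}w)\le\sqrt{qd+1}+E\Delta_T(h_N)=O(\omega s).$$

If $w$ is a unit vector in the column space of $\bar X_S$, then $(\epsilon/\|\epsilon\|+\eta w)/\sqrt{1+\eta^2}$ is a unit vector in $\mathcal V$. So (13) holds for $G=X_N^{\mathrm T}w$, uniformly in such $w$. By (14) and (16),
$$\frac{\|\bar X_S^{\mathrm T}\bar X_Ne_N\|}n\le\frac{\|\bar X_S\|}{n}\sup_w\langle X_N^{\mathrm T}w,e_N\rangle=o_P(s).$$
Moreover, $\bar X_S^{\mathrm T}\bar X_S/n=(X_S^{\mathrm T}X_S-Z_SZ_S^{\mathrm T})/n=I+o_P(1)$. Hence (11) gives
$$\|e_S+v_S-Z_S\|=o_P(s).\tag{17}$$

*Step 5: the bias.* For $j\in S$, let $y_j=\theta_j+e_j+v_j$. Stationarity implies that $v_j$ points along $y_j$, with
$$\|v_j\|=\min\Big\{\|y_j\|,\,t,\,\frac{(at-\|y_j\|)_+}{a-2}\Big\}.\tag{18}$$
The right side is nondecreasing in $t$ and in $a$.

By (17) and Markov's inequality, for all but $o_P(q)$ of these groups we have, uniformly,
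$$\|y_j-\theta_j-Z_j\|=o_P(\tau),\qquad \|Z_j\|^2=(\nu+o_P(1))\tau^2,\qquad \langle Z_j,\theta_j\rangle=o_P(\tau^2).$$
For such a group, $\|y_j\|=(r+o_P(1))\tau$. With $b_j=\|v_j\|/\tau$, the identity $e_j=y_j-\theta_j-v_j$ gives
$$\|e_j\|^2/\tau^2=\nu+b_j^2-2\nu b_j/r+o_P(1).$$
The quadratic in $b_j$ is increasing for $b_j\ge\nu/r$.

For (ii), take $1<r<2$. Then (16) and (18) give $b_j\ge1-o_P(1)$ for all $a>2$. So $\mathcal E\ge1+\nu-2\nu/r-o_P(1)$, and it remains to choose $r$ close to 2.

For (iii), let $r\ge1$ maximize $\ell$ for $(\alpha,\gamma)=(1,a_0)$. Then (16) and (18) give $b_j\ge\psi(r)-o_P(1)$. Since $\ell(r)\ge1>\nu$, we have $\psi(r)>2\nu/r$. Hence $\mathcal E\ge R_{a_0}-o_P(1)$. □

**Remark 1.** At the usual penalty level, the worst-case constant equals 1 for every $\nu\in[0,1)$ exactly when $a\le4$. This supports the choice $a=3$ of Guo et al. (2015) and marks where insensitivity to $a$ ends. For $d=o(L)$ and normal errors, every fixed $a$ is asymptotically minimax.

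**Remark 2.** The bound in (ii) is simultaneous in $(\lambda,a)$, so it covers cross validation, information criteria and tuning that uses $\beta^*$. One may take $m=n$ when $qL^2=o(n)$. This includes polynomial $p$ with $q=O(n^{c_1})$, $c_1<1$. Under (B3) one may always take $m$ of order $n/L$, which is much larger than $q$. The signals used in the proof are of the order of the penalty level, so there is no conflict with the oracle property for strong signals.

### 2.5. Sharpness of the range

For $m=n$, the condition $qL^2=o(n)$ is stronger than (B3) by a factor $L$. The next result shows that this factor is needed when $\nu>0$.

**Theorem 3.** *Assume (B1)–(B4) and $qL^2/n\to\infty$. Fix $a>2$ and let*
$$\lambda=\frac2a\cdot\frac{\sigma T_{2n}}{\sqrt n}.$$
*Then any global group SCAD minimizer has worst-case constant*
$$\max\Big\{\nu,\;1-\nu\,\frac{a-2}{a+2}\Big\}.$$
*Moreover, there is a sequence $a_n\to\infty$ for which the same rule for $\lambda$ gives worst-case constant $R^*=\max(\nu,1-\nu)$.*

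**Proof.** Put $\rho=2/a$ and $T=T_{2n}$, so that $t=\rho T$. Then
$$p_t'(z)=\rho T\min\Big\{1,\frac{(2-z/T)_+}{2-\rho}\Big\}.$$
Thus $nQ$ is the function $F$ of Lemma 2 with $(\alpha,\gamma)=(2/a,2)$. Lemmas 2 and 3(ii) give the first assertion. The constant tends to $R^*$ as $a\to\infty$, and a diagonal argument gives the second. □

**Remark 3.** The ordinary SCAD rule applies full shrinkage up to twice its threshold, and this causes the excess error in Theorem 2. In Step 2 of Lemma 2, irrelevant groups absorb a fraction $1-2/a$ of the residual. The effective threshold stays near $\tau$, but full shrinkage now ends near $(1+2/a)\tau$. The absorption costs order $n/L$ in $\|e\|^2$, while the reduced bias saves order $qL$ when $\nu>0$. The two balance at $n\asymp qL^2$.

## 3. Numerical illustration

Table 1 evaluates the formulas of Section 2. The entries are asymptotic ratios, and no simulation is involved. The largest gap occurs at $\nu=1/2$, that is, for $d/L\to2/(1-\log2)$.

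**Table 1.** Worst-case constant of the group SCAD divided by the minimax constant $R^*$.

| | $\nu=0$ | $\nu=1/4$ | $\nu=1/2$ | $\nu=3/4$ |
|---|---|---|---|---|
| Limit of $d/L$ | 0 | 1.24 | 6.52 | 43.8 |
| Theorem 2(i), $2<a\le4$ | 1 | 1.33 | 2 | 1.33 |
| Theorem 2(i), limit as $a\to\infty$ | 1 | 1.67 | 3 | 2.33 |
| Theorem 3, $a=3$ | 1 | 1.27 | 1.80 | 1.13 |
| Theorem 3, $a=10$ | 1 | 1.11 | 1.33 | 1 |
| Theorem 3, limit as $a\to\infty$ | 1 | 1 | 1 | 1 |

For example, take normal errors, $p=n^2$ and $\nu=1/2$, and use a global minimizer with the fewest nonzero groups. If $q\asymp n/(\log n)^{5/2}$, the best tuning gives twice the minimax error. The value $a=3$ is then optimal, and every fixed $a>8$ is strictly worse. If $q\asymp n/(\log n)^{3/2}$, a slowly diverging $a$ attains the minimax error.

## 4. Conclusion

For independent Gaussian predictors and groups of size $O(L)$, we have determined how far tuning can reduce the worst-case model error of the group SCAD. Among global minimizers with at most $n$ nonzero groups, the best constant is 1 when $qL^2/n\to0$. For normal errors, it is the minimax constant $\max(\nu,1-\nu)$ when $qL^2/n\to\infty$ and $qL/n\to0$.

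We have not treated the window $n\asymp qL^2$ or correlated designs. The upper bounds concern global minimizers and use $\sigma$, and those in Theorems 1 and 2 also use $q$. Whether group coordinate descent (Breheny and Huang, 2015) can reach the under-penalized minimizer of Theorem 3 remains open.
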